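# Test sets for the closed cone constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Wanka showed that a convex constraint system in a Banach space satisfies the closed cone constraint qualification $(CCCQ)$ exactly when strong Lagrange duality holds for every continuous linear objective. We characterize the families of linear objectives that suffice for all systems with a given feasible set $A$. If $A$ has nonempty interior and an infinite dimensional barrier cone, then continuum many objectives are needed, even when all continuous convex functions are admitted. Indeed, $A$ then has continuum many descriptions violating $(CCCQ)$ such that each objective detects at most one of them. A substantial reduction can nevertheless be possible. For the unit ball of $L^1(\mu)$, with $\mu$ $\sigma$-finite, the $\pm1$-valued objectives form the smallest sufficient family, up to positive factors. The proof rests on a one-sided form of Nikodým's boundedness theorem.

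**Key Words.** constraint qualifications, strong duality, test sets, extreme points, Nikodým boundedness theorem

**AMS subject classification.** 46N10, 46A55, 28A33, 90C25

## 1 Introduction

The closed cone constraint qualification $(CCCQ)$ is due to Jeyakumar, Dinh and Lee (cf. [11]). Boţ and Wanka turned it into a test: it is fulfilled if and only if strong Lagrange duality holds for all continuous linear objectives (cf. Theorem 3.2 in [4]). We ask how many of these objectives can be left out. The choice of objectives may depend on the feasible set, but it has to work for every constraint system describing that set.

The later characterizations of strong, total and stable duality (cf. [3], [7], [9]) cover more general systems, but do not treat this question. In finite dimensions, Pataki [14] reduced closedness for nice cones to a condition on a single face. The closest infinite dimensional results concern a linear equation $Mx=0$ with $M$ injective. There $(CCCQ)$ means that $M^*$ is onto, and the sufficient families are the weak* thick sets (cf. Fonf [10] and the survey [13]). We know of no corresponding theory for inequality constraints.

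Our main result is a lower bound, valid in every Banach space. Let the feasible set have nonempty interior and an infinite dimensional barrier cone. Then it has continuum many descriptions by one convex inequality, all violating $(CCCQ)$, such that each continuous convex objective has strong duality for all of them with at most one exception.

In a separable space this is easy when the polar of the feasible set has uncountably many extreme points. By Lindenstrauss and Phelps [12], that is the case for bounded convex bodies in infinite dimensional reflexive spaces. The difficulty lies in sets like the unit ball of $c_0$, whose polar has only countably many extreme points. We treat these by constructing a binary tree of faces.

The extreme points of the polar therefore do not suffice in general. Our second result is that they do suffice for the unit balls of $L^1(\mu)$ and of the self-adjoint trace class. For this we prove that a sequence of finite signed measures which is bounded above on each measurable set is bounded above on each nonnegative bounded measurable function. We have not found this strengthening of Nikodým's theorem in the literature.

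Section 2 fixes the notation and recalls the tools. The sufficient families are characterized in Section 3, and the lower bound is proved in Section 4. Section 5 contains the positive results and is followed by brief conclusions.

## 2 Notation and preliminary results

Let $X$ be a real Banach space. Its dual $X^*$ carries the weak* topology unless stated otherwise. Throughout, $A\subseteq X$ is nonempty, closed and convex, with distance function $d_A$ and support function $\sigma_A$. The set $dom(\sigma_A)$ is the *barrier cone* of $A$, and $A^\circ=\{p:\sigma_A(p)\le1\}$ is its *polar*. For $p\in dom(\sigma_A)$ we put
$$\Delta_p(x)=\langle p,x\rangle-\sigma_A(p).$$
Then $\Delta_p\le\|p\|d_A$ and $\sup_A\Delta_p=0$. A set is called *infinite dimensional* if its linear span is. We write $\mathfrak c$ for the cardinality of $\mathbb R$, $\chi_E$ for the characteristic function of $E$, and $a^+=\max\{a,0\}$.

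A *description* of $A$ is a triple $(C,g,S)$ with $A=C\cap g^{-1}(-S)$, where $C\subseteq X$ is closed and convex, $S$ is a closed convex cone in a Banach space $Z$, and $g:X\to Z$ is continuous and $S$-convex. Let $S^*$ be the dual cone of $S$ and $\lambda g=\langle\lambda,g(\cdot)\rangle$. The condition under study is
$$(CCCQ):\quad \bigcup_{\lambda\in S^*}epi((\lambda g)^*)+epi(\sigma_C)\ \text{ is weak* closed.}$$
We call a description *scalar* if $C=X$, $Z=\mathbb R$, $S=\mathbb R_+$ and $g\ge d_A^2$.

The problem $(P)\ \inf_{x\in A}f(x)$ has the Lagrange, Fenchel and Fenchel-Lagrange duals
$$(D_L)\quad\sup_{\lambda\in S^*}\inf_{x\in C}\{f(x)+\lambda g(x)\},$$
$$(D_F)\quad\sup_{p\in X^*}\{-f^*(-p)-\sigma_A(p)\},$$
$$(D_{FL})\quad\sup_{p\in X^*,\,\lambda\in S^*}\{-f^*(-p)-(\lambda g)^*_C(p)\},$$
where $(\lambda g)_C^*(p)=\sup_{x\in C}\{\langle p,x\rangle-\lambda g(x)\}$. Optimal values are denoted by $v(\cdot)$. *Strong duality* means that the dual has an optimal solution with value $v(P)$. As in [4], it holds trivially if $v(P)=-\infty$.

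**Theorem 2.1** (cf. Theorems 3.2 and 4.2 in [4]) *A description fulfils $(CCCQ)$ if and only if strong duality holds between $(P)$ and $(D_L)$ for every continuous linear $f$. Between $(P)$ and $(D_F)$ strong duality holds for every continuous convex $f:X\to\mathbb R$.*

**Definition 2.1** *The failure set of a description consists of those $p\in X^*$ for which strong duality between $(P)$ and $(D_L)$ fails when $f=-p$. A set $T\subseteq dom(\sigma_A)$ is a test set for $A$ if it meets the failure set of every description of $A$ that violates $(CCCQ)$.*

A failure set lies in $dom(\sigma_A)\setminus\{0\}$ and is invariant under multiplication by positive numbers. By Theorem 2.1, it is empty exactly when $(CCCQ)$ holds. The next statement is the familiar link between multipliers and exact penalties (see, for instance, [5]).

**Proposition 2.2** *Let $r(x)=dist(g(x),-S)$. An element $p\in dom(\sigma_A)$ lies outside the failure set of $(C,g,S)$ if and only if $\Delta_p\le c\,r$ on $C$ for some $c\ge0$.*

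**Proof.** Strong duality for $f=-p$ means that $\Delta_p\le\lambda g$ on $C$ for some $\lambda\in S^*$. Moreover,
$$c\,r(x)=\max\{\lambda g(x):\lambda\in S^*,\ \|\lambda\|\le c\}.$$
This gives necessity, with $c=\|\lambda\|$.

For sufficiency, note that $\lambda$ ranges here over a weak* compact convex set. The function $\lambda g(x)-\Delta_p(x)$ is convex in $x$, and affine and weak* continuous in $\lambda$. By the minimax theorem [8],
$$\max_\lambda\inf_{x\in C}\{\lambda g(x)-\Delta_p(x)\}=\inf_{x\in C}\{c\,r(x)-\Delta_p(x)\}\ge0.\qquad\square$$

A *face* of a convex set $K$ is a convex subset that contains the endpoints of a segment in $K$ whenever it contains an inner point of that segment. The set of extreme points is $ext(K)$. We use the following classical facts.

**Proposition 2.3** (cf. [2]) *Let $K$ be a nonempty compact convex set in a Hausdorff locally convex space.*

(a) (Krein-Milman, Milman) *$K$ is the closed convex hull of a set $B\subseteq K$ if and only if $ext(K)\subseteq cl(B)$.*

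(b) (Bauer) *A continuous convex function on $K$ attains its maximum at an extreme point.*

(c) (Choquet) *If $K$ is metrizable, then $ext(K)$ is a $G_\delta$ subset of $K$, and every point of $K$ is the barycenter of a probability measure on $ext(K)$.*

## 3 A characterization of the test sets

If $0\in int(A)$, then $A^\circ$ is weak* compact and $\sigma_A(p)>0$ for $p\ne0$. In this case a failure set is determined by its intersection with
$$U_A=\{p\in X^*:\sigma_A(p)=1\}.$$

**Theorem 3.1** *Let $T\subseteq dom(\sigma_A)$ and $p\in dom(\sigma_A)$. The following statements are equivalent:*

(i) *the failure set of some description of $A$ contains $p$ and misses $T$;*

(ii) *there are $x_m\in X$ and $\alpha_m>0$ such that $\alpha_m\Delta_p(x_m)\to+\infty$ and $\sup_m\alpha_m\Delta_t(x_m)<+\infty$ for every $t\in T$;*

(iii) *the failure set of some scalar description of $A$ contains $p$ and misses $T$.*

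*If $0\in int(A)$ and $T\cup\{p\}\subseteq U_A$, they are also equivalent to:*

(iv) *there are $x_m\in X$ such that $\langle p,x_m\rangle>1$ for all $m$, while each $t\in T$ satisfies $\langle t,x_m\rangle\le1$ for all but finitely many $m$.*

*In particular, $T$ is a test set if and only if* (ii) *fails for every $p\in dom(\sigma_A)$.*

**Proof.** "(i) $\Rightarrow$ (ii)" By Proposition 2.2 there are $x_m\in C$ with $\Delta_p(x_m)>m\,r(x_m)\ge0$, and constants $c_t\geq 0$ with $\Delta_t\le c_tr$ on $C$. For $\alpha_m=m/\Delta_p(x_m)$ we get $\alpha_m\Delta_p(x_m)=m$ and $\alpha_m\Delta_t(x_m)\le c_t$.

"(ii) $\Rightarrow$ (iii)" Put $c_t=1+\|t\|+\sup_m\alpha_m\Delta_t(x_m)^+$ and
$$h=\max\Big\{0,\ \sup_{t\in T}\Delta_t/c_t\Big\},\qquad g=h+d_A^2.$$
The function $h$ is convex and Lipschitz, with $0\le h\le d_A$ and $\alpha_mh(x_m)\le1$. Hence $g$ is a scalar description of $A$. Its failure set misses $T$, because $\Delta_t\le c_tg$.

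Suppose that $\Delta_p\le cg$ for some $c\ge0$. Let $x\in X$, $a\in A$ and $0<\theta<1$. Evaluating at $(1-\theta)a+\theta x$ and using the convexity of $h$ and $d_A$, we obtain
$$(1-\theta)\Delta_p(a)+\theta\Delta_p(x)\le c\,\theta h(x)+c\,\theta^2d_A(x)^2.$$
Take the supremum over $a$, divide by $\theta$ and let $\theta\to0$. This yields $\Delta_p\le ch$, so $\alpha_m\Delta_p(x_m)\le c$, contrary to (ii). Thus $p$ belongs to the failure set.

"(iii) $\Rightarrow$ (i)" This is immediate.

"(ii) $\Leftrightarrow$ (iv)" Given (iv), take $\alpha_m=m/\Delta_p(x_m)$. Given (ii), we may discard finitely many terms and assume that $\eta_m=\Delta_p(x_m)>0$. For each $t\in T$ we have $\Delta_t(x_m)\le\eta_m/2$ for large $m$. Hence the points $x_m/(1+\eta_m/2)$ satisfy (iv). $\square$

The following notion allows us to confine a failure set to a prescribed region.

**Definition 3.1** *A subset $H$ of a compact convex set $K$ is removable if $K\setminus H$ is convex and is a countable union of compact convex sets.*

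**Lemma 3.2** *Let $0\in int(A)$, and let $H$ be a nonempty removable subset of $A^\circ$ with $0\notin H$. Then some scalar description of $A$ has a nonempty failure set $\Phi$ with $\Phi\cap U_A\subseteq H$.*

**Proof.** Taking convex hulls of finite unions, we write $A^\circ\setminus H$ as an increasing union of compact convex sets $D_m$ containing $0$. Choose $q\in H$ and put $p=q/\sigma_A(q)$. Since $q$ lies on the segment from $0$ to $p$, we have $p\in H\cap U_A$. By separation there are $x_m\in X$ with
$$\langle p,x_m\rangle>1\ge\max_{t\in D_m}\langle t,x_m\rangle.$$
Now apply Theorem 3.1 with $T=U_A\setminus H$. $\square$

**Corollary 3.3** *Let $0\in int(A)$.*

(a) *Let $e\ne0$ be an extreme point of $A^\circ$. If $A^\circ$ is metrizable, or if $e$ is the only maximizer on $A^\circ$ of some $x\in X$, then every test set contains a positive multiple of $e$.*

(b) *If $A^\circ$ is finite dimensional, then $ext(A^\circ)\setminus\{0\}$ is a test set.*

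**Proof.** The nonzero extreme points of $A^\circ$ lie in $U_A$.

(a) By Lemma 3.2 it is enough to show that $\{e\}$ is removable. Its complement is convex. In the metrizable case the complement is covered by countably many compact convex relative neighbourhoods missing $e$. In the other case it is the union of the sets $\{q\in A^\circ:\langle q,x\rangle\le\langle e,x\rangle-1/n\}$.

(b) Each $p\in U_A$ is a finite convex combination of extreme points. If $\langle p,x_m\rangle>1$ for all $m$, then one of these points satisfies the same inequality infinitely often. So (iv) in Theorem 3.1 fails. $\square$

## 4 A lower bound for the number of objectives

In view of Lemma 3.2, we look for many disjoint removable sets. We call a convex cone $Q$ in a Hausdorff locally convex space $W$ *countably based* if there is a continuous linear functional $\ell$, positive on $Q\setminus\{0\}$, such that the base $\{t\in Q:\ell(t)=1\}$ is compact, metrizable and has only countably many extreme points. The first step is an infinite dimensional version of passing to a vertex figure of a polytope.

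**Lemma 4.1** *Let $Q\subseteq W$ be an infinite dimensional countably based cone, and let $L\subseteq W$ be a finite dimensional subspace. Then there is $u\in Q\setminus L$ such that the image of $Q$ in $W/\mathbb Ru$ is infinite dimensional and countably based.*

**Proof.** Let $K$ be the base given by $\ell$. By Proposition 2.3, $ext(K)\setminus L$ is a nonempty countable $G_\delta$ subset of $K$. By Baire's theorem it has an isolated point $u$. Since $L$ is closed, $u$ is also isolated in $ext(K)$.

Let $K_1$ be the closed convex hull of $ext(K)\setminus\{u\}$. If $u$ belonged to $K_1$, it would be extreme there, which Proposition 2.3 (a) excludes. Thus $u\notin K_1$, and $K$ is the convex hull of $K_1\cup\{u\}$. Choose a continuous linear $\ell_0$ with $\ell_0(u)<\min_{K_1}\ell_0$. Then $\ell'=\ell_0-\ell_0(u)\ell$ vanishes at $u$ and is positive on $K_1$.

Let $\pi:W\to W/\mathbb Ru$ be the quotient map. The cone $\pi(Q)=\mathbb R_+\pi(K_1)$ is infinite dimensional. The functional induced by $\ell'$ is positive on $\pi(Q)\setminus\{0\}$, and the corresponding base is
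$$K'=\{\pi(t)/\ell'(t):t\in K_1\}.$$
As a Hausdorff continuous image of $K_1$, it is compact and metrizable.

For $e'\in ext(K')$, the set $K\cap\pi^{-1}(\mathbb R_+e')$ is a closed face of $K$ which meets $K_1$. It therefore has an extreme point $e\ne u$. Then $e\in ext(K)$ and $e'=\pi(e)/\ell'(e)$. Hence $ext(K')$ is countable. $\square$

**Theorem 4.2** *Every infinite dimensional compact convex set $K$ in a Hausdorff locally convex space has $\mathfrak c$ pairwise disjoint nonempty removable subsets.*

**Proof.** *Step 1: reduction.* Choose continuous linear functionals $\ell_1,\ell_2,\dots$ whose restrictions to $K$ are linearly independent. The map $t\mapsto(1,\ell_1(t),\ell_2(t),\dots)$ sends $K$ onto an infinite dimensional compact convex subset of $W=\mathbb R^{\mathbb N}$. Preimages in $K$ of removable sets are removable. So we may assume that $K\subseteq W$ and that the first coordinate equals $1$ on $K$.

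If $ext(K)$ is uncountable, then it has cardinality $\mathfrak c$, being a $G_\delta$ subset of a compact metric space. Its singletons are removable, as in the proof of Corollary 3.3. From now on let $ext(K)$ be countable. Then $Q=\mathbb R_+K$ is countably based.

*Step 2: a tree of faces.* We choose linearly independent points $u_w\in K$, indexed by the nonempty finite words $w$ over $\{0,1\}$, such that the image of $Q$ in $W/L_w$ is countably based, where
$$L_w=span\{u_{w'}:w'\text{ is a nonempty initial segment of }w\}.$$
Here $w$ counts as an initial segment of itself, and $L_\emptyset=\{0\}$.

Treat the words one at a time, in order of length. Let $w^-$ be $w$ without its last letter. Apply Lemma 4.1 in $W/L_{w^-}$, taking for $L$ the image of the span of all points chosen so far. A positive multiple of the resulting vector has a preimage in $K$, which we take as $u_w$.

The image of $Q$ in $W/L_w$ contains no line, so $F_w=K\cap L_w$ is a closed face of $K$. For $s\in\{0,1\}^{\mathbb N}$ let $s|n$ be its initial segment of length $n$, and put
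$$G_s=\bigcup_{n\ge1}F_{s|n}.$$
This is an increasing union of faces, hence a face. If $s\ne s'$ and $w$ is their longest common initial segment, then linear independence gives
$$G_s\cap G_{s'}=F_w,\tag{1}$$
where $F_\emptyset=\emptyset$.

*Step 3: the removable sets.* For $e\in ext(K)$ and $k\ge1$ let $K_{e,k}=\frac1ke+(1-\frac1k)K$. Note that
$$\theta e+(1-\theta)K\subseteq K_{e,k}\quad\text{whenever }1/k\le\theta\le1.\tag{2}$$
Define
$$D_s=G_s\cup\bigcup\{K_{e,k}:e\in ext(K)\setminus G_s,\ k\ge1\},\qquad H_s=K\setminus D_s.$$
The set $D_s$ is a countable union of compact convex sets. By (2), a proper convex combination of a point of $K_{e,k}$ and a point of $K$ lies in some $K_{e,k'}$. Since $G_s$ is convex, so is $D_s$. Thus $H_s$ is removable.

*Step 4: $H_s$ is nonempty.* Consider the compact space $cl(G_s)$. If $e\notin G_s$, then the closed set $K_{e,k}$ misses the face $G_s$, so its trace on $cl(G_s)$ is nowhere dense. The closed set $F_{s|n}$ is nowhere dense in $cl(G_s)$ as well. Indeed, each $t\in F_{s|n}$ is the limit, as $\theta\downarrow0$, of the points
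$$(1-\theta)t+\theta u_{s|(n+1)}\in G_s\setminus F_{s|n}.$$
By Baire's theorem, $D_s$ does not cover $cl(G_s)$.

*Step 5: the sets $H_s$ are disjoint.* Suppose that $t\in H_s\cap H_{s'}$ with $s\ne s'$. Since $ext(K)$ is countable, Proposition 2.3 (c) gives
$$t=\sum_{e\in ext(K)}\theta_ee,\qquad\theta_e\ge0,\quad\sum_e\theta_e=1.$$
If $\theta_e>0$, then $t\in K_{e,k}$ for large $k$, by (2). As $t\notin D_s\cup D_{s'}$, this forces $e\in G_s\cap G_{s'}$. By (1), all these points $e$ lie in the closed convex set $F_w$. Hence $t\in F_w\subseteq D_s$, a contradiction. $\square$

We can now prove the lower bound.

**Theorem 4.3** *Assume that $int(A)\ne\emptyset$ and that $dom(\sigma_A)$ is infinite dimensional. Then there is a family of $\mathfrak c$ scalar descriptions of $A$ with the following properties.*

(a) *None of them fulfils $(CCCQ)$, and their failure sets are pairwise disjoint.*

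(b) *Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex with $dom(f)\cap A\neq\emptyset$, and let strong duality hold between $(P)$ and $(D_F)$. Then $v(P)=v(D_L)=v(D_{FL})$ for every member of the family. Both duals have optimal solutions for every member, with at most one exception.*

**Proof.** Translations do not change failure sets, so we may assume that $0\in int(A)$.

(a) Apply Theorem 4.2 to $A^\circ$, and discard the removable set containing $0$, if there is one. For each remaining set, Lemma 3.2 provides a scalar description. The failure sets are nonempty and have disjoint traces on $U_A$, so they are disjoint.

(b) We may assume that $v(P)$ is finite. Fix $p\in dom(\sigma_A)$ with $v(P)=-f^*(-p)-\sigma_A(p)$. This choice does not depend on the description. For every member $g$ and every $\lambda>0$,
$$\Delta_p\le\|p\|d_A\le\lambda g+\frac{\|p\|^2}{4\lambda},\qquad\text{so}\qquad(\lambda g)^*(p)\le\sigma_A(p)+\frac{\|p\|^2}{4\lambda}.$$
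Letting $\lambda\to\infty$ gives $v(D_{FL})\ge v(P)$. Since $v(D_{FL})\le v(D_L)\le v(P)$, the three values coincide.

By (a), $p$ lies in at most one failure set. For every other member there is $\lambda\ge0$ with $(\lambda g)^*(p)\le\sigma_A(p)$. Then $(p,\lambda)$ solves $(D_{FL})$, and $\lambda$ solves $(D_L)$ by the Young-Fenchel inequality. $\square$

The hypotheses on $A$ hold whenever $X$ is infinite dimensional and $A$ has interior points but contains no line. Part (b) covers all continuous convex objectives, as well as those admitted in Theorem 4.5 of [4]. Hence any family of fewer than $\mathfrak c$ such objectives overlooks a violation of $(CCCQ)$.

Together with Corollary 3.3, this settles the counting question for all feasible sets with interior points in separable spaces.

**Corollary 4.4** *Let $X$ be separable and $0\in int(A)$. If $A^\circ$ is finite dimensional, the least cardinality of a test set is the number of nonzero extreme points of $A^\circ$. Otherwise it is $\mathfrak c$.*

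**Proof.** The first assertion is Corollary 3.3. The second follows from Theorem 4.3, since $dom(\sigma_A)$ is a test set and $X^*$ has at most $\mathfrak c$ elements. $\square$

**Remark 1.** Choosing the objectives at random does not help. The complement of the failure set of a scalar description is the weak* Borel set $\bigcup_n\{p:(ng)^*(p)\le\sigma_A(p)\}$. So for any weak* Borel probability measure on $X^*$, all but countably many of the failure sets in Theorem 4.3 are null.

**Remark 2.** The interior point in Theorem 4.3 cannot be dropped. Let $A=\{0\}$ and give $X^*$ its norm topology. By Proposition 2.2, the complement of a failure set is a convex $F_\sigma$ cone. If this cone is not $X^*$, then it is either meagre, or it has interior points and lies in a closed half-space. Thus every nonempty failure set is comeagre in an open half-space with $0$ on its boundary. No three such sets are pairwise disjoint.

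**Remark 3.** Without interior points one still needs uncountably many objectives, provided that $dom(\sigma_A)$ is infinite dimensional. Assume that $0\in A$ and let $T=\{t_1,t_2,\dots\}\subseteq dom(\sigma_A)$. Baire's theorem, applied to the norm closed convex set $A^\circ$, gives $p\in A^\circ\setminus span(T)$. Choose $x_m$ with $\langle p,x_m\rangle=m$ and $\langle t_i,x_m\rangle=0$ for $i\le m$. Then Theorem 3.1 (ii) holds with $\alpha_m=1$.

## 5 Connections to the theorem of Nikodým

By Corollary 3.3, the extreme points of $A^\circ$ are the natural candidate for a smallest test set. For the unit ball of $c_0$ they are countable, and so they do not suffice. They can also fail when they are uncountable.

**Example.** Let $A$ be the unit ball of $C[0,1]$. The extreme points of $A^\circ$ are the point evaluations and their negatives. Choose nonzero continuous $z_m:[0,1]\to[0,1]$ with disjoint supports, and put $x_m=1+z_m-\frac12\int_0^1z_m$. Then $x_m\ge0$ and $\int_0^1x_m>1$, while at each point at most one $x_m$ exceeds $1$. By Theorem 3.1, the extreme points do not form a test set.

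The next lemma gives a condition which rules out such sequences. For bounded sequences $(x_m)$, an approximate form of its conclusion always holds, by Simons [15]. We need an exact inequality and cannot assume boundedness. The idea of turning a non-attained maximum into a series with bounded subsums comes from Fonf's work on spaces without copies of $c_0$ (cf. [10]). Here the norm is replaced by a nonsymmetric sublinear function.

**Lemma 5.1** *Let $F\subseteq X^*$ be weak\* compact and convex, let $p\in F$, and put $N(x)=\max_{q\in F}\langle q-p,x\rangle$. Assume that every sequence $(b_j)$ in $X$ satisfies*
$$\sup_{J\text{ finite}}N\Big(\sum_{j\in J}b_j\Big)<+\infty\quad\Longrightarrow\quad\inf_jN(b_j)=0.\tag{3}$$
*Then for every sequence $(x_m)$ in $X$ there is $e\in ext(F)$ with $\langle e,x_m\rangle\ge\langle p,x_m\rangle$ for infinitely many $m$.*

**Proof.** Put $a_m(q)=\langle q-p,x_m\rangle$. If $N(x_m)=0$ for infinitely many $m$, then the common zeros of these $a_m$ in $F$ form a closed face containing $p$. Any extreme point of this face will do.

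Otherwise we may assume that $N(x_m)>0$ for all $m$. By the intermediate value theorem we can successively choose $\beta_m>0$ such that
$$\max_F\sum_{i=1}^m\beta_ia_i^+=1-2^{-m}.\tag{4}$$
The function $\psi=\sum_i\beta_ia_i^+$ has supremum $1$ on $F$.

Suppose that this series does not converge uniformly on $F$. Then there are $\varepsilon>0$, disjoint finite sets $I_j$ and points $q_j\in F$ with $\sum_{i\in I_j}\beta_ia_i(q_j)\ge\varepsilon$. The vectors $b_j=\sum_{i\in I_j}\beta_ix_i$ satisfy $N(b_j)\ge\varepsilon$, while $N(\sum_{j\in J}b_j)\le1$ for all finite $J$. This contradicts (3).

Thus $\psi$ is continuous and convex, and $\psi(e)=1$ for some $e\in ext(F)$, by Proposition 2.3 (b). By (4), every partial sum at $e$ is less than $1$. Hence $a_m(e)>0$ for infinitely many $m$. $\square$

**Theorem 5.2** *Let $(\nu_m)$ be finite, countably additive signed measures on a measurable space $(\Omega,\Sigma)$, and let $\theta:\Omega\to[0,1]$ be measurable. Then there is $E\in\Sigma$ such that*
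$$\nu_m(E)\ge\int\theta\,d\nu_m\quad\text{for infinitely many }m.$$
*Consequently, if $\sup_m\nu_m(E)<+\infty$ for every $E\in\Sigma$, then $\sup_m\int\varphi\,d\nu_m<+\infty$ for every bounded measurable $\varphi\ge0$.*

**Proof.** Choose a finite positive measure $\mu$ with respect to which each $\nu_m$ has a density $x_m\in L^1(\mu)$. Put $p=2\theta-1$, $\Omega_\infty=\{|p|<1\}$ and
$$F=\{q\in L^\infty(\mu):|q|\le1,\ q=p\text{ outside }\Omega_\infty\}.$$
The set $F$ is weak* compact and convex, and its extreme points have the form $2\chi_E-1$. By Lemma 5.1, the first assertion follows once we verify (3) for
$$N(x)=\int_{\Omega_\infty}(|x|-px)\,d\mu.$$
This function is additive on disjointly supported functions, and $|N(x)-N(y)|\le2\int_{\Omega_\infty}|x-y|\,d\mu$.

Let $N$ be bounded on the finite subsums of $(b_j)$. For $\Omega_k=\{|p|\le1-1/k\}$ we have $\int_{\Omega_k}|x|\,d\mu\le kN(x)$, so these subsums are bounded in $L^1(\Omega_k)$. Since $L^1$ has cotype 2 (cf. [1]), the norms of a sequence with bounded finite subsums in $L^1$ are square summable. Therefore
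$$\lim_{j\to\infty}\int_{\Omega_k}|b_j|\,d\mu=0\quad\text{for every }k.$$

The sets $\Omega_k$ increase to $\Omega_\infty$. We can thus choose alternately $j_1<j_2<\dots$ and $1=k_0<k_1<\dots$ such that the restriction $y_i$ of $b_{j_i}$ to $\Omega_{k_i}\setminus\Omega_{k_{i-1}}$, extended by zero, satisfies $\int_{\Omega_\infty}|b_{j_i}-y_i|\,d\mu\le2^{-i}$. Then
$$\sum_{i=1}^nN(b_{j_i})\le\sum_{i=1}^nN(y_i)+2=N\Big(\sum_{i=1}^ny_i\Big)+2\le N\Big(\sum_{i=1}^nb_{j_i}\Big)+4.$$
The right-hand side is bounded in $n$, so $N(b_{j_i})\to0$. This proves (3).

For the second assertion we may assume that $\varphi\le1$. If $\int\varphi\,d\nu_m\to+\infty$ along a subsequence, then the first assertion, applied to that subsequence, gives $E$ with $\sup_m\nu_m(E)=+\infty$. $\square$

**Remark 4.** Nikodým's theorem states that $\sup_m|\nu_m(E)|<+\infty$ for all $E$ implies $\sup_m\|\nu_m\|<+\infty$ (cf. [6]). It follows from Theorem 5.2, applied to $\pm\nu_m$, and the Banach-Steinhaus theorem. In the one-sided case there is no uniform bound. For example, define on $\mathbb N$
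$$\nu_m(E)=m\Big(\chi_E(m)-\sum_{k<m}\chi_E(k)\Big).$$
For each $E$ at most one of these numbers is positive, yet $\nu_m(\{m\})=m$.

We now obtain the announced reductions of the test of Boţ and Wanka. A test set $T$ is called *smallest* if every test set contains a positive multiple of each element of $T$.

**Theorem 5.3** *Let $\mu$ be a nonzero $\sigma$-finite measure.*

(a) *The $\pm1$-valued measurable functions form a smallest test set for the unit ball of $L^1(\mu)$.*

(b) *Let $X$ be the space of self-adjoint trace class operators on a nonzero separable Hilbert space. The operators $2\Pi-I$, with $\Pi$ an orthogonal projection, form a smallest test set for the unit ball of $X$.*

(c) *Let $X$ be any Banach space and let $A=\{x:Mx\le b\}$ be nonempty, where $M:X\to L^1(\mu)$ is linear and continuous and $b\in L^1(\mu)$. If this description fulfils $(CCCQ)$, then $\{M^*\chi_E:E\text{ measurable}\}$ is a test set for $A$.*

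**Proof.** (a) Let $\|p\|_\infty=1$ and $\langle p,x_m\rangle>1$ for all $m$. Theorem 5.2, with $d\nu_m=x_m\,d\mu$ and $\theta=(1+p)/2$, gives $E$ such that $\langle2\chi_E-1,x_m\rangle>1$ infinitely often. By Theorem 3.1 we have a test set. A $\pm1$-valued function $e$ is the only maximizer on $A^\circ$ of $ez$, where $z>0$ is integrable. So Corollary 3.3 (a) applies.

(b) The dual of $X$ consists of the bounded self-adjoint operators. Let $\|p\|=1$ and $tr(px_m)>1$ for all $m$. By the spectral theorem, $\nu_m(E)=tr(\chi_E(p)x_m)$ is a finite signed Borel measure on $[-1,1]$, and $\int\tau\,d\nu_m(\tau)=tr(px_m)$. Theorem 5.2, with $\theta(\tau)=(1+\tau)/2$, yields a projection $\Pi=\chi_E(p)$ with $tr((2\Pi-I)x_m)>1$ infinitely often. Hence we have a test set. The operators $2\Pi-I$ are isometries of a Hilbert space, so they are extreme in $A^\circ$. As $X$ is separable, Corollary 3.3 (a) applies again.

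(c) Since $\sigma_A(M^*\chi_E)\le\int_Eb\,d\mu$, we have
$$\int_E(Mx-b)\,d\mu\le\Delta_{M^*\chi_E}(x)\quad\text{for all }x\in X.$$
Let $p\in dom(\sigma_A)$. By Theorem 2.1 there is $\lambda\in L^\infty(\mu)$, $\lambda\ge0$, with $\Delta_p(x)\le\int\lambda(Mx-b)\,d\mu$ for all $x$. Suppose that $x_m$ and $\alpha_m$ satisfy Theorem 3.1 (ii). Then the measures with densities $\alpha_m(Mx_m-b)$ are bounded above on each measurable set. By Theorem 5.2 they are bounded above on $\lambda$. Hence $\alpha_m\Delta_p(x_m)$ is bounded above, a contradiction. $\square$

**Remark 5.** Part (c) applies to every nonempty box $\{x\in L^1(\mu):a\le x\le b\}$ with $a,b\in L^1(\mu)$, the multipliers being $p^+$ and $(-p)^+$. Objectives with values in $\{-1,0,1\}$ therefore suffice for it.

The space $L^1$ in (c) cannot be replaced by $L^r$ with $1<r<\infty$. Let $A=\{x\in L^r[0,1]:x\le0\}$. Its description by the identity of $L^r$ fulfils $(CCCQ)$. For its description by the inclusion $L^r\to L^1$, the failure set misses every $\chi_E$, but contains every essentially unbounded $p\ge0$ in $(L^r)^*$.

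## 6 Conclusions

The families of linear objectives that decide $(CCCQ)$ for all descriptions of a feasible set are characterized by a one-sided boundedness principle. If the feasible set has interior points and an infinite dimensional barrier cone, then no family of fewer than continuum many continuous convex objectives suffices. For such sets in separable spaces, the test of Boţ and Wanka is thus optimal in cardinality. With respect to inclusion it can be improved, and for the unit balls of $L^1(\mu)$ and of the self-adjoint trace class we have found the smallest test sets. The least cardinality of a test set for a general feasible set with empty interior is not determined here.
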